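# A short proof of the endpoint turnpike theorems for extended-valued convex integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous variational problems with a fixed initial point and a free terminal point. The integrand is extended-valued, lower semicontinuous, convex and coercive. It is uniformly convex in the state variable on bounded sets, and its optimal steady state is interior to its domain. Zaslavski described the approximate solutions near both ends of a long time interval, for initial points from which the excess cost can be kept bounded. We give a short, self-contained proof of his two theorems. Both follow from one comparison lemma, which also yields the limiting trajectories and the turnpike property.

**Mathematics Subject Classification.** 49J99.

**Keywords and phrases.** Approximate solution, convex integrand, infinite horizon, overtaking optimality, turnpike property.

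## 1. Introduction

This paper concerns the problem

$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v:[0,T]\to R^n \text{ absolutely continuous (a.c.)},\quad v(0)=z, \tag{P}$$

where $T$ is large and $f:R^n\times R^n\to R^1\cup\{\infty\}$ is convex. Infinite values of $f$ represent constraints on the state and the velocity.

Under suitable assumptions, approximate solutions of (P) stay near the minimizer $\bar x$ of $f(\cdot,0)$ outside an initial and a final period of bounded length. This is the turnpike property. It originated in the theory of economic growth [2, 6], and accounts of its later development can be found in [10, 13]. For extended-valued integrands it was established by Zaslavski [11].

In [12] Zaslavski determined what happens in the two exceptional periods, under the assumptions recalled in Section 2. Near $t=0$ an approximate solution follows the overtaking optimal function starting at $z$ ([12], Thm. 3.2). Near $t=T$, read backwards, it follows a function which depends on $f$ alone ([12], Thm. 3.3). The proofs there, which are the simplest earlier ones known to us, treat the two ends separately. Each uses a contradiction argument with convergent subsequences. The right end also requires the turnpike theorem and a study of the semicontinuity, strict convexity and growth of an infinite horizon value function. Eight results are quoted from [11].

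Our aim is to derive both theorems from a single statement, Lemma 4.4. It says that two approximate minimizers of bounded normalized cost, whose initial points are free in the same convex set $D$, are uniformly close except during a final period of bounded length. We apply it three times.

- For a minimizing sequence on $[0,\infty)$, it gives the existence and uniqueness of the limiting trajectories.
- With $D=\{z\}$, it gives the theorem on the left end.
- With $D=R^n$ and time reversed, it gives the theorem on the right end.

No subsequence is extracted, no regularity of a value function is needed, and no result of [11, 12] is used. The estimates hold on all of $[0,T]$ except a period of bounded length at the opposite end, so the turnpike property is a consequence of them. Apart from measure theory, we use only the continuity and subdifferentiability of a convex function at interior points of its domain [8].

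The ingredients have earlier sources. Subtracting an affine function from the integrand and minimizing the resulting nonnegative integral is a classical device; see Rockafellar [9], Brock and Haurie [3] and Leizarowitz [7]. The bound on the time spent away from $\bar x$ is the value-loss argument of growth theory [2], also familiar from dissipativity theory [5]. The closest antecedent of Lemma 4.4 is Section 5 of [12], from which we take the idea of splicing the midpoint of two trajectories to each of them and applying uniform convexity where the velocities are bounded. Time reversal is also used in [12]. Showing by midpoints that a minimizing sequence is Cauchy is the standard argument of uniform convexity (cf. [4]). Forward and backward infinite horizon problems appear as well in the expansion of the value function obtained in [1] for smooth control systems. Our contribution is to choose the splicing time by a measure estimate and to let the initial point vary in a convex set. The splicing argument then needs no prior information about limits, and it replaces the other parts of the proof.

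## 2. Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, mes for Lebesgue measure, and $\operatorname{dom}(f)=\{f<\infty\}$. A function on $[0,\infty)$ is called a.c. if it is a.c. on bounded intervals. For an integrand $g$ put

$$I^g(T_1,T_2,u)=\int_{T_1}^{T_2}g(u(t),u'(t))\,dt .$$

Throughout, $f:R^n\times R^n\to R^1\cup\{\infty\}$ is convex and lower semicontinuous, and

$$f(x,y)\ge\max\{\psi(|x|),\ \psi(|y|)|y|\}-a\quad\text{for all }x,y\in R^n, \tag{2.1}$$

where $a>0$ and $\psi:[0,\infty)\to[0,\infty)$ increases to $\infty$. We also make the following two assumptions.

**(A1)** The function $f(\cdot,0)$ has a minimizer $\bar x$ such that $(\bar x,0)$ is interior to $\operatorname{dom}(f)$.

**(A2)** For each $M,\epsilon>0$ there is $\gamma>0$ such that

$$f(x_1,y_1)+f(x_2,y_2)-2f\Big(\frac{x_1+x_2}2,\frac{y_1+y_2}2\Big)\ge\gamma$$

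whenever $(x_i,y_i)\in\operatorname{dom}(f)$, $|x_i|,|y_i|\le M$ for $i=1,2$, and $|x_1-x_2|\ge\epsilon$.

**Remark 2.1.** These are the assumptions of [12], except that we do not need $\operatorname{dom}(f)$ to be closed or $f$ to be strictly convex. The coordinates of the two points are misgrouped in the printed statement of (A2) in [12]. We state it as it is applied there, in (5.32).

The function $y\mapsto\inf_x f(x,y)$ is convex, bounded below and finite near $0$, where it equals $f(\bar x,0)$. Let $l$ be a subgradient of it at $0$. Then

$$L(x,y):=f(x,y)-f(\bar x,0)-\langle l,y\rangle\ge0 .$$

The integrand $L$ is convex and lower semicontinuous. It vanishes at $(\bar x,0)$ and, by (A1), is continuous there. For every a.c. function $u$,

$$I^f(0,T,u)-Tf(\bar x,0)=I^L(0,T,u)+\langle l,u(T)-u(0)\rangle. \tag{2.2}$$

Considering large and bounded $|y|$ separately, we obtain from (2.1) that

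$$L(x,y)/(1+|y|)\to\infty\quad\text{as }|x|+|y|\to\infty. \tag{2.3}$$

In particular, the sublevel sets of $L$ are bounded. Since $f-L$ is affine, (A2) provides for all $B,r>0$ a number $\gamma(B,r)>0$ such that, for $p_i=(x_i,y_i)$,

$$L(p_1)+L(p_2)-2L\Big(\frac{p_1+p_2}2\Big)\ge\gamma(B,r)\quad\text{if }L(p_1),L(p_2)\le B\text{ and }|x_1-x_2|\ge r. \tag{2.4}$$

Taking $p_2=(\bar x,0)$ and using $L\ge0$, we get

$$L(x,y)\ge c(r):=\min\{1,\gamma(1,r)\}>0\quad\text{if }|x-\bar x|\ge r. \tag{2.5}$$

We use the terminology of [12]. The infimum in (P) is denoted by $\sigma(f,T,z)$. An a.c. function $u:[0,\infty)\to R^n$ is *$(f)$-good* if $I^f(0,T,u)-Tf(\bar x,0)$ is a bounded function of $T$. It is *$(f)$-overtaking optimal* if

$$\limsup_{T\to\infty}\,[I^f(0,T,u)-I^f(0,T,w)]\le0$$

for every a.c. $w:[0,\infty)\to R^n$ with $w(0)=u(0)$. For $M>0$, the set $X_M$ consists of the points $z$ with $|z|\le M$ for which some a.c. $u:[0,\infty)\to R^n$ satisfies

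$$u(0)=z,\qquad I^f(0,T,u)-Tf(\bar x,0)\le M\quad\text{for all }T>0. \tag{2.6}$$

Finally, put $\bar f(x,y)=f(x,-y)$. This integrand satisfies all our assumptions, with the same $\bar x$ and with $l$ and $L$ replaced by $-l$ and $\bar L(x,y)=L(x,-y)$. Hence everything proved for $f$ holds for $\bar f$. We denote by $\bar X_*$ the set of initial points of $(\bar f)$-good functions. By Lemma 4.3 below, it is the union over $M$ of the sets $X_M$ formed for $\bar f$, which is its definition in [12].

## 3. Main results

The assumptions of Section 2 are in force from now on. The first statement defines the two limiting trajectories. Its conclusions are known from [11, 12], and we prove them anew in Section 5.

**Proposition 3.1.**

1. *If some $(f)$-good function starts at $z$, in particular if $z\in X_M$, then exactly one $(f)$-overtaking optimal function $Y^{(f,z)}$ starts at $z$. It is $(f)$-good and tends to $\bar x$ at infinity.*
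2. *For $x\in\bar X_*$ let $\Lambda^{(x)}=Y^{(\bar f,x)}$. The limit*
$$\pi(x)=\lim_{T\to\infty}[I^{\bar f}(0,T,\Lambda^{(x)})-Tf(\bar x,0)]$$
*exists and is finite, and $\pi$ has exactly one point of minimum $x_*$ on $\bar X_*$.*

The following theorem, proved in Section 6, covers both ends of the interval.

**Theorem 3.1.** *For each $M,\epsilon>0$ there exist $\delta,N>0$ with the following property. If $T\ge N$, $z\in X_M$, and an a.c. function $v:[0,T]\to R^n$ satisfies*

$$v(0)=z,\qquad I^f(0,T,v)\le\sigma(f,T,z)+\delta, \tag{3.1}$$

*then for all $t\in[0,T-N]$*

$$|v(t)-Y^{(f,z)}(t)|\le\epsilon\qquad\text{and}\qquad|v(T-t)-\Lambda^{(x_*)}(t)|\le\epsilon. \tag{3.2}$$

Choosing an integer $N_1\ge N_0+N$, we obtain the two main theorems of [12].

**Corollary 3.1** ([12], Thms. 3.2 and 3.3). *Let $M,\epsilon>0$ and let $N_0$ be a natural number. There exist $\delta>0$ and a natural number $N_1>N_0$ such that, whenever $T\ge N_1$, $z\in X_M$ and $v$ satisfies (3.1), both inequalities (3.2) hold for all $t\in[0,N_0]$.*

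**Remark 3.1.** Choose $N'$ such that $|\Lambda^{(x_*)}(t)-\bar x|\le\epsilon$ for $t\ge N'$. In the setting of Theorem 3.1, the second inequality in (3.2) gives $|v(t)-\bar x|\le2\epsilon$ for $N\le t\le T-N'$. This is the turnpike property.

## 4. Auxiliary results for the proof of Theorem 3.1

The first three lemmas are elementary consequences of (2.2), (2.3) and (2.5).

**Lemma 4.1.** *Let $C,r>0$. There is $h\in(0,1]$ such that every a.c. function $u$ on an interval $J$ with $\int_JL(u,u')\,dt\le C$ satisfies*

$$\int_E|u'|\,dt\le r\quad\text{for all measurable }E\subset J\text{ with }\operatorname{mes}(E)\le h, \tag{4.1}$$

$$\operatorname{mes}\{t\in J:\ |u(t)-\bar x|\ge r\}\le C/c(r). \tag{4.2}$$

*If $J=[0,\infty)$, then $u(t)\to\bar x$ as $t\to\infty$.*

*Proof.* By (2.3) there is $R>0$ such that $|y|\le R+rL(x,y)/(2C)$ for all $x,y$. This gives (4.1) with $h=\min\{1,r/(2R)\}$. Inequality (4.2) follows from (2.5).

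The last assertion is the argument of Barbalat's lemma. If $|u(t_k)-\bar x|\ge2r$ for some $r>0$ and some $t_k\to\infty$, then (4.1) gives $|u-\bar x|\ge r$ on every $[t_k,t_k+h]$, contrary to (4.2). □

**Lemma 4.2.** *For each $M>0$ there is $K(M)\ge0$ such that every a.c. $u:[0,T]\to R^n$ with $\min_{[0,T]}|u|\le M$ satisfies*

$$I^f(0,T,u)-Tf(\bar x,0)\ge\tfrac12I^L(0,T,u)-K(M).$$

*Proof.* By (2.3) there is $R\ge M$ such that $|l||y|\le L(x,y)/2$ whenever $|x|\ge R$. Let $t_1$ and $t_2$ be the first and the last time at which $|u|\le R$. Then

$$|\langle l,u(T)-u(0)\rangle|\le2R|l|+\int_{[0,t_1]\cup[t_2,T]}|l||u'|\,dt\le2R|l|+\tfrac12I^L(0,T,u).$$

Now apply (2.2), with $K(M)=2R|l|$. □

Put $K_0=K(|\bar x|+1)$.

**Lemma 4.3.** *For every a.c. $u:[0,\infty)\to R^n$ the limit*

$$\Phi^f(u):=\lim_{T\to\infty}[I^f(0,T,u)-Tf(\bar x,0)]$$

*exists in $(-\infty,\infty]$, and*

$$\Phi^f(u)=I^L(0,\infty,u)+\langle l,\bar x-u(0)\rangle\ \ge\ \tfrac12I^L(0,\infty,u)-K_0. \tag{4.3}$$

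*In particular, $u$ is $(f)$-good if and only if $\Phi^f(u)<\infty$, and in that case $u(t)\to\bar x$.*

*Proof.* If $I^L(0,\infty,u)=\infty$, the limit is $\infty$ by Lemma 4.2 with $M>|u(0)|$. Otherwise $u(t)\to\bar x$ by Lemma 4.1. The equality then follows from (2.2), and the inequality follows from Lemma 4.2 with $M=|\bar x|+1$ and $T\to\infty$. In this case $T\mapsto I^f(0,T,u)-Tf(\bar x,0)$ is continuous and has a finite limit, so it is bounded. □

Let $D\subset R^n$ and $\delta\ge0$. We call an a.c. function $u:[0,T]\to R^n$ *$(f,D,\delta)$-minimal* if $u(0)\in D$ and

$$I^f(0,T,u)\le I^f(0,T,w)+\delta$$

for every a.c. $w:[0,T]\to R^n$ with $w(0)\in D$ and $w(T)=u(T)$.

The next lemma is the main step. The two functions in it may have different terminal points.

**Lemma 4.4.** *For each $C,\epsilon>0$ there exist $\delta,N>0$ with the following property. Let $D\subset R^n$ be convex, let $T\ge N$, and let $u_1,u_2:[0,T]\to R^n$ be $(f,D,\delta)$-minimal with $I^L(0,T,u_i)\le C$. Then*

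$$|u_1(t)-u_2(t)|\le\epsilon\quad\text{for all }t\in[0,T-N].$$

*Proof.* Let $h$ be given by Lemma 4.1 for $C$ and $\epsilon/4$, and put

$$\gamma=\gamma(4C/h,\epsilon/2),\qquad\delta=\gamma h/10 .$$

Choose $r>0$ such that $L(x,y)\le\delta$ whenever $|x-\bar x|\le r$ and $|y|\le2r$. Put $N=4C/c(r)+3$.

Let $m=(u_1+u_2)/2$. By convexity,

$$\Delta:=L(u_1,u_1')+L(u_2,u_2')-2L(m,m')$$

is finite and nonnegative almost everywhere on $[0,T]$. Fix $t_0\in[0,T-N]$.

We first bound the integral of $\Delta$ from above. By (4.2), each of the four conditions

$$|u_i(s)-\bar x|<r,\qquad|u_i(s+1)-\bar x|<r,\qquad i=1,2,$$

fails on a set of $s\in[0,T-1]$ of measure at most $C/c(r)$. The interval $[t_0+1,T-1]$ is longer than $4C/c(r)$, so it contains a point $s$ at which all four hold.

Let $w_i$ equal $m$ on $[0,s]$, equal $u_i$ on $[s+1,T]$, and be affine on $[s,s+1]$. Then $w_i(0)\in D$ and $w_i(T)=u_i(T)$. By the choice of $r$ we have $I^L(s,s+1,w_i)\le\delta$. Compare $u_i$ with $w_i$ by means of (2.2), cancel the common finite integral over $[s+1,T]$, and discard $I^L(s,s+1,u_i)\ge0$. The result is

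$$I^L(0,s,u_i)-\langle l,u_i(0)\rangle\le I^L(0,s,m)-\langle l,m(0)\rangle+2\delta,\qquad i=1,2.$$

When these two inequalities are added, the linear terms cancel and we obtain

$$\int_0^s\Delta\,dt\le4\delta. \tag{4.4}$$

Now suppose that $|u_1(t_0)-u_2(t_0)|>\epsilon$. By (4.1), $|u_1-u_2|\ge\epsilon/2$ on $[t_0,t_0+h]\subset[0,s]$. By Chebyshev's inequality, $L(u_1,u_1')+L(u_2,u_2')\le4C/h$ on a subset of this interval of measure at least $h/2$. On that subset $\Delta\ge\gamma$, by (2.4). Hence $\int_0^s\Delta\,dt\ge\gamma h/2=5\delta$, which contradicts (4.4). □

## 5. Proof of Proposition 3.1

**Lemma 5.1.** *Let $D\subset R^n$ be closed and convex, and suppose that some $(f)$-good function starts in $D$. Then $\Phi^f$ has exactly one minimizer among the a.c. functions $u:[0,\infty)\to R^n$ with $u(0)\in D$. Its restriction to each $[0,T]$ is $(f,D,0)$-minimal.*

*Proof.* The infimum $\mu$ is finite by Lemma 4.3. Suppose that $u(0)\in D$ and $\Phi^f(u)\le\mu+\delta$, where $0\le\delta\le1$. By (4.3),

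$$I^L(0,\infty,u)\le C:=2(\mu+1+K_0).$$

Moreover, $u$ is $(f,D,\delta)$-minimal on each $[0,T]$. Indeed, if a competitor $w$ is continued by $u$ on $[T,\infty)$, then

$$I^f(0,T,w)-I^f(0,T,u)=\Phi^f(w)-\Phi^f(u)\ge-\delta .$$

Lemma 4.4, with $T$ arbitrarily large, now shows that there is at most one minimizer. It also shows that a minimizing sequence $\{u_k\}$ with $\Phi^f(u_k)\le\mu+1$ is uniformly Cauchy on $[0,\infty)$. Let $u$ be its limit. Then $u(0)\in D$. The function $u$ is a.c., because (4.1), applied to finite unions of intervals, gives all the $u_k$ a common modulus of absolute continuity.

It remains to show that $\Phi^f(u)\le\mu$. We use the usual averaging argument for lower semicontinuity. For $\tau>0$ and an a.c. function $w$ put

$$A_\tau w(t)=\frac1\tau\int_t^{t+\tau}(w,w')\,ds=\Big(\frac1\tau\int_t^{t+\tau}w\,ds,\ \frac{w(t+\tau)-w(t)}\tau\Big).$$

Jensen's inequality and Fubini's theorem give $\int_0^\infty L(A_\tau u_k)\,dt\le I^L(0,\infty,u_k)$. We have $A_\tau u_k\to A_\tau u$ pointwise as $k\to\infty$, and $A_\tau u\to(u,u')$ almost everywhere as $\tau\to0$. Since $L$ is nonnegative and lower semicontinuous, two applications of Fatou's lemma yield

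$$I^L(0,\infty,u)\le\liminf_{\tau\to0}\int_0^\infty L(A_\tau u)\,dt\le\liminf_{k\to\infty}I^L(0,\infty,u_k).$$

The equality in (4.3) now gives $\Phi^f(u)\le\mu$. □

*Proof of Proposition 3.1.* By Lemma 4.3, a function satisfying (2.6) is $(f)$-good. Suppose that an $(f)$-good function starts at $z$, and let $Y$ be the minimizer given by Lemma 5.1 for $D=\{z\}$. By Lemma 4.3, $Y$ is $(f)$-good and tends to $\bar x$. For every a.c. $w\ne Y$ with $w(0)=z$,

$$\lim_{T\to\infty}[I^f(0,T,w)-I^f(0,T,Y)]=\Phi^f(w)-\Phi^f(Y)>0 .$$

Thus $Y$ is $(f)$-overtaking optimal and $w$ is not. This proves assertion 1.

Applied to $\bar f$, the same argument shows that

$$\pi(x)=\Phi^{\bar f}(\Lambda^{(x)})=\min\{\Phi^{\bar f}(u):\ u(0)=x\}<\infty\quad\text{for }x\in\bar X_*.$$

The constant function $\bar x$ is $(\bar f)$-good. So Lemma 5.1, applied to $\bar f$ and $D=R^n$, gives a unique minimizer $\Lambda$ of $\Phi^{\bar f}$ among all a.c. functions. Consequently $x_*=\Lambda(0)$ is the only point of minimum of $\pi$, and $\Lambda=\Lambda^{(x_*)}$. □

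We record two facts obtained in this proof: on each interval $[0,T]$,

$$Y^{(f,z)}\text{ is }(f,\{z\},0)\text{-minimal},\qquad\Lambda^{(x_*)}\text{ is }(\bar f,R^n,0)\text{-minimal}. \tag{5.1}$$

## 6. Proof of Theorem 3.1

Put

$$C=2\big(M+1+K(M)+K_0\big)+I^{\bar L}(0,\infty,\Lambda^{(x_*)}).$$

This number is finite by Lemma 4.3 and depends only on $f$ and $M$. Choose $\delta\in(0,1]$ and $N>0$ so that Lemma 4.4 holds with these $C$ and $\epsilon$ for both $f$ and $\bar f$.

Let $T\ge N$, $z\in X_M$, and let $v$ satisfy (3.1). By (2.6),

$$I^f(0,T,v)-Tf(\bar x,0)\le M+1,\qquad\Phi^f(Y^{(f,z)})\le M .$$

Lemmas 4.2 and 4.3 therefore give $I^L(0,T,v)\le C$ and $I^L(0,T,Y^{(f,z)})\le C$. By (3.1) and (5.1), both functions are $(f,\{z\},\delta)$-minimal. Lemma 4.4 gives the first inequality in (3.2).

Now put $\bar v(t)=v(T-t)$. Time reversal carries $I^f$ to $I^{\bar f}$ and $I^L$ to $I^{\bar L}$. It also carries the admissible functions of (P) onto the a.c. functions which start anywhere and end at $\bar v(T)=z$. Hence (3.1) says that $\bar v$ is $(\bar f,R^n,\delta)$-minimal, and we have $I^{\bar L}(0,T,\bar v)\le C$. The function $\Lambda^{(x_*)}$ has the same two properties, by (5.1) and the choice of $C$. Lemma 4.4 for $\bar f$ gives the second inequality in (3.2). Theorem 3.1 is proved. □
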